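# THE LIMITS OF DUALITY WITHOUT A CONSTRAINT QUALIFICATION IN MULTIOBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We study locally Lipschitz pseudoconvex multiobjective programs on compact convex sets, and their duals with σ-compact feasible set and continuous objective. With no constraint qualification, a Mond–Weir dual and an incomplete Lagrangian dual attain an open dense subset of the efficient frontier. In general no such dual attains all of it. For every $q\ge3$ there is a $C^\infty$ convex program on a cube, with $q$ objectives, for which every such dual satisfying weak duality misses a set of efficient values of Hausdorff dimension $q-1$, the largest possible. This cannot happen with two objectives, and it happens within a Denjoy–Carleman class precisely when the class is not quasianalytic.

## 1. Introduction

We are concerned with the program

$$\text{(MP)}\qquad \min\ f(x)=\big(f_1(x),\dots,f_q(x)\big)\quad\text{such that}\quad g_j(x)\le0,\ j=1,\dots,m,\quad x\in X,$$

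where $X\subset R^n$ is compact and convex, and the $f_i$ and $g_j$ are locally Lipschitz and pseudoconvex. The set $E\subset R^q$ of its efficient values is called the *efficient frontier*.

Ben-Israel, Ben-Tal and Zlobec [2] characterised optimality in convex programming with no constraint qualification. Duals based on their condition were developed by Mond and Zlobec [13] and, for several objectives, by Egudo, Weir and Mond [5]. Zhou and Sun [23] took up the nonsmooth pseudoconvex case, using a mixed dual and an incomplete Lagrangian. These models involve cones of directions of constancy, and membership in such a cone is not a closed condition. Other general approaches use facial reduction cones, which need not be closed [11], or infinite sequences of multipliers [19].

For semidefinite programming, Ramana [14] obtained an exact dual that is an ordinary finite-dimensional program with closed constraints. We ask how much of $E$ an ordinary dual of (MP) can attain. By a *dual* we mean any program with a σ-compact feasible set and a continuous objective that satisfies weak duality. Its form and size are arbitrary, and it may be designed for the one program at hand. It is *exact* if it attains every efficient value. The results are as follows.

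1. **Exact duals need not exist.** For each $q\ge3$ there is a $C^\infty$ convex program on a cube for which every dual misses a subset of $E$ of Hausdorff dimension $q-1$ (Theorem 5.2). Likewise, smooth convex programs with one objective have in general no exact dual depending continuously on the right-hand side (Corollary 5.3).
2. **Two explicit duals attain an open dense subset of $E$.** On this subset the trade-offs are locally uniformly bounded, and all objectives have positive multipliers (Theorems 3.3, 3.4 and 4.2).
3. **The obstruction can be located.** There is a canonical closed nowhere dense set $Z\subset E$ such that one nonlinear Lagrangian dual attains all of $E\setminus Z$, while every dual attains only a meagre subset of $Z$ (Theorem 4.4).
4. **The thresholds are sharp.** Exact duals exist for two objectives, for one variable, and for quasianalytic Denjoy–Carleman data on a polytope. Every other Denjoy–Carleman class contains a counterexample (Theorem 5.4).

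The negative results concern attainment, not the existence of a zero duality gap. They do not exclude exact duals of the kinds in [5, 11, 19], but they show that such duals cannot always be σ-compact.

Arrow, Barankin and Blackwell [1] proved that for a compact convex set the points with strictly positive supporting weights are dense in $E$. Henig [10] proved density of the properly efficient points without convexity. Result 2 strengthens "dense" to "containing an open dense set". To our knowledge this is new even for convex programs. The corresponding statement for exposed points is false [4].

It has been known since [1] that $E$ need not be closed, but that alone does not prevent an exact dual. Wierzbicki [21] showed that complete scalar characterisations of efficiency cannot be robust under perturbation. Result 1 instead concerns one fixed program and all of its duals.

We take the setting and the incomplete Lagrangian from [23], but use none of its theorems. Read together, Theorems 5.3 and 5.5 there would make every efficient solution of a strictly convex program properly efficient. This fails for $f(x)=(x^2,(x-1)^2)$ at $x=0$, and Theorem 3.3 below provides a substitute.

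## 2. Preliminary Concepts and Results

Put $Q=\{1,\dots,q\}$, $J=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$. The feasible set $S$ of (MP) is assumed nonempty. Inequalities between vectors are componentwise, and $y$ *dominates* $z$ if $y\le z$ and $y\ne z$. Thus $E$ consists of the points of $f(S)$ dominated by no point of $f(S)$.

We write $h^\circ$ and $\partial h$ for the Clarke directional derivative and subdifferential, and $N(Y,x)$ for the normal cone of a convex set $Y$. Their standard properties are in [3].

**Definition 2.1.** A locally Lipschitz function $h$ on an open convex set $\Omega$ is *pseudoconvex* if
$$h(z)<h(x)\ \Longrightarrow\ h^\circ(x;z-x)<0\qquad(x,z\in\Omega).$$

This class contains the convex functions, the $C^1$ pseudoconvex functions and the regular pseudoconvex functions of [23]. It is closed under finite maxima. Except in Section 6, all $f_i$ and $g_j$ are pseudoconvex on an open convex set $\Omega\supset X$, and $\ell$ denotes a Lipschitz constant for the $f_i$ on $X$.

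The next lemma is standard. We prove it for completeness.

**Lemma 2.2.** *Let $h$ be pseudoconvex.*

(a) *If $z$ lies strictly between $x$ and $x'$, then $h(z)\le\max\{h(x),h(x')\}$. The inequality is strict when $h(x)\ne h(x')$.*

(b) *If $h(z)\le h(x)$, then $h^\circ(x;z-x)\le0$.*

**Proof.** (a) Otherwise $h$ attains its maximum over the segment at an interior point $z$, with, say, $h(x')<h(z)$. Then $h^\circ(z;d)<0$ for $d=x'-x$. Using the base points $z-td$ in the definition of $h^\circ$ gives $h(z-td)>h(z)$ for small $t>0$, a contradiction.

(b) Suppose that $h^\circ(x;z-x)>0$. The same inequality holds with $z$ replaced by any nearby $z'$, so $h(z')\ge h(x)\ge h(z)$. Hence $z$ is a local minimiser, and by (a) a global one. By (a) again,
$$h(x'+t(z-x'))\le h(x')\qquad(x'\in\Omega,\ 0\le t\le1).$$
Since $h$ is Lipschitz near $x$, letting $x'\to x$ and $t\downarrow0$ gives $h^\circ(x;z-x)\le0$, a contradiction. ∎

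As in [2], put
$$J^==\{j\in J\mid g_j=0\text{ on }S\},\qquad J^<=J\setminus J^=,\qquad X^==\{x\in X\mid g_j(x)\le0,\ j\in J^=\}.$$
By Lemma 2.2(a), the sets $S$ and $X^=$ are convex, and repeated averaging gives a point $\hat x\in S$ with $g_j(\hat x)<0$ for all $j\in J^<$. Under Slater's condition, $X^==X$.

The following is a pseudoconvex form of Robinson's error bound [15].

**Lemma 2.3.** *Let $Y\subset X$ be compact and convex, let $h_1,\dots,h_r$ be pseudoconvex, and let $\eta>0$. There is a constant $C$ with the following property. If $a\in R^r$ and some $w\in Y$ satisfies $h_l(w)\le a_l-\eta$ for all $l$, then every $x\in Y$ lies within distance*
$$C\max_l\,(h_l(x)-a_l)_+$$
*of the closure of $\{x'\in Y\mid h_l(x')<a_l\text{ for all }l\}$.*

**Proof.** The function $h_l^\circ(x;w-x)$ is upper semicontinuous and negative on the compact set
$$\{(x,w)\in Y^2\mid h_l(w)\le h_l(x)-\eta\}.$$
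It is therefore at most $-c$ there, for some $c>0$ independent of $l$.

Put $x_t=x+t(w-x)$ and $H(t)=\max_l(h_l(x_t)-a_l)$. We may assume that $H(0)\ge0$. Let $\tau=\inf\{t\ge0\mid H(t)<0\}$. Then $\tau<1$, and $x_\tau$ lies in the required closure. If $t<\tau$ and $l$ attains the maximum in $H(t)$, then $h_l(x_t)\ge h_l(w)+\eta$, so
$$h_l^\circ(x_t;w-x)=\frac{h_l^\circ(x_t;w-x_t)}{1-t}\le-c.$$
Thus the Lipschitz function $H$ satisfies $H'\le-c$ almost everywhere on $(0,\tau)$. Hence $\tau\le H(0)/c$, and $C=\operatorname{diam}(Y)/c$ will do. ∎

A set is *σ-compact* if it is a countable union of compact sets.

**Lemma 2.4.** (a) *The efficient points of a compact subset of $R^q$, ordered by any closed pointed convex cone, form a $G_\delta$ set.*

(b) *Let $G$ be a dense $G_\delta$ set with empty interior in a nonempty compact metric space. Then every σ-compact subset of $G$ is meagre in $G$. In particular, $G$ is not σ-compact.*

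**Proof.** (a) For each $k$, the points dominated by a point at distance at least $1/k$ form a compact set.

(b) Suppose that a compact set $K\subset G$ contains $V\cap G$, with $V$ open and nonempty. By density $K\supset V$, which is impossible. So $K$ is nowhere dense in $G$. Finally, $G$ is a Baire space. ∎

## 3. Optimality Conditions on an Open Dense Part of the Frontier

**Definition 3.1.** A set $T\subset Q$ *blocks* $z\in R^q$ if no $x\in S$ satisfies $f_i(x)<z_i$ for all $i\in T$. The family of sets blocking $z$ is denoted by $\mathcal B(z)$. Its minimal members are the *minimal blocks* of $z$.

The empty set blocks nothing, and a superset of a block is a block. Whether $T$ is a minimal block of $z$ depends only on the coordinates $z_i$ with $i\in T$. For each $T$, the set of points blocked by $T$ is closed.

The last assertion of the next lemma is essentially the reduction of weak efficiency to efficiency for a subfamily of objectives [12].

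**Lemma 3.2.** *Let $T$ be a minimal block of $z$. There is a constant $M$ such that*
$$z'_k-f_k(x)\le M\max_{i\in T}\,(f_i(x)-z'_i)_+\qquad(k\in T,\ x\in S)$$
*for all $z'$ that are blocked by $T$ and sufficiently close to $z$. In particular, if $x\in S$ and $f_i(x)\le z_i$ for all $i\in T$, then $f_i(x)=z_i$ for all $i\in T$.*

**Proof.** Fix $k\in T$. If $T=\{k\}$, the left side is nonpositive. Otherwise minimality gives $w\in S$ and $\eta>0$ with $f_i(w)\le z_i-2\eta$ for $i\in T\setminus\{k\}$.

Let $T$ block $z'$, where $\|z'-z\|_\infty\le\eta$. Then $f_k\ge z'_k$ on the set
$$\{x'\in S\mid f_i(x')<z'_i\text{ for }i\in T\setminus\{k\}\},$$
and hence on its closure. By Lemma 2.3, every $x\in S$ is within distance $C\max_{i\in T}(f_i(x)-z'_i)_+$ of this closure, with $C$ independent of $z'$. The inequality for this $k$ follows with $M=\ell C$. Take the largest constant over $k\in T$. ∎

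Let $E_0$ be the set of points of $E$ near which the map $\mathcal B$ is constant on $E$.

**Theorem 3.3.** *The set $E_0$ is open and dense in $E$. Each $y\in E_0$ has a neighbourhood $V$ and a constant $M$ such that $E\cap V$ is compact and*
$$y'_k-f_k(x)\le M\max_{i\in Q}\,(f_i(x)-y'_i)_+\qquad(y'\in E\cap V,\ x\in S,\ k\in Q).\tag{3.1}$$
*In particular, every feasible point with value in $E_0$ is properly efficient in the sense of Geoffrion* [9].

**Proof.** The set $E_0$ is open by definition. For any $y$, closedness gives $\mathcal B(y')\subset\mathcal B(y)$ for all $y'$ near $y$. In a nonempty open subset of $E$, choose $y$ so that $\mathcal B(y)$ has as few members as possible. Then $y\in E_0$, which proves density.

Fix $y\in E_0$ and $k\in Q$. We claim that $k$ belongs to a minimal block of $y$. For $\varepsilon>0$ define $z^\varepsilon$ by
$$z^\varepsilon_i=y_i+\varepsilon\quad(i\ne k),\qquad z^\varepsilon_k=\min\{f_k(x)\mid x\in S,\ f_i(x)\le y_i+\varepsilon\text{ for }i\ne k\}.$$
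Then $z_k^\varepsilon\le y_k$. The set $Q$ blocks $z^\varepsilon$. The set $Q\setminus\{k\}$ does not, because $y\in f(S)$. So $z^\varepsilon$ has a minimal block $T_\varepsilon$, and $k\in T_\varepsilon$.

Minimising $\sum_if_i$ over the nonempty compact set $\{x\in S\mid f(x)\le z^\varepsilon\}$ gives $y^\varepsilon\in E$ with $y^\varepsilon\le z^\varepsilon$. By Lemma 3.2, $y^\varepsilon$ and $z^\varepsilon$ agree on $T_\varepsilon$. Hence $T_\varepsilon$ is a minimal block of $y^\varepsilon$.

As $\varepsilon\downarrow0$, every cluster point of $y^\varepsilon$ lies in $f(S)$ and is at most $y$, so it equals $y$. Thus $y^\varepsilon\to y$, and $\mathcal B(y^\varepsilon)=\mathcal B(y)$ for small $\varepsilon$. For such $\varepsilon$, the set $T_\varepsilon$ is a minimal block of $y$. This proves the claim.

For each $k$, choose a minimal block of $y$ containing $k$. These sets block every $y'\in E$ near $y$, so Lemma 3.2 gives (3.1) on a small closed ball $V$ about $y$. A limit of points of $E\cap V$ lies in $f(S)$ and satisfies (3.1), so it is efficient. Hence $E\cap V$ is compact. Finally, (3.1) is Geoffrion's bound on the trade-offs. ∎

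For $J_1\subset J$, define the violation
$$v_{J_1}(x,y)=\max\{0,\ f_i(x)-y_i\ (i\in Q),\ g_j(x)\ (j\in J_1)\}.$$

**Theorem 3.4.** *Let $x^*\in S$ and $y=f(x^*)\in E_0$. There is $\rho\ge0$ such that*
$$\sum_{i\in Q}(f_i(x)-y_i)+\rho\,v_{J^<}(x,y)\ge0\qquad(x\in X^=).\tag{3.2}$$
*Moreover, there are $\lambda_i>0$ for $i\in Q$, and $\mu_j\ge0$ with $\mu_jg_j(x^*)=0$ for $j\in J^<$, such that*
$$0\in\sum_{i\in Q}\lambda_i\partial f_i(x^*)+\sum_{j\in J^<}\mu_j\partial g_j(x^*)+N(X^=,x^*).\tag{3.3}$$

**Proof.** Let $x\in X^=$ and $v=v_{J^<}(x,y)$. Apply Lemma 2.3 on $X^=$ to the functions $g_j$, $j\in J^<$, with $a=0$ and $w=\hat x$. It gives $x'\in S$ with $|x-x'|\le Cv$. (If $J^<$ is empty, take $x'=x$.) By (3.1),
$$y_k-f_k(x)\le\ell Cv+y_k-f_k(x')\le\big(\ell C+M(1+\ell C)\big)v.$$
Summing over $k$ proves (3.2).

The left side of (3.2) vanishes at $x^*$, so $x^*$ minimises it over $X^=$. Clarke's necessary condition and his rules for sums and finite maxima now give (3.3), with every $\lambda_i\ge1$. ∎

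Thus, on $E_0$, the multiplier rule needs no cone of constancy for the objectives.

## 4. Dual Models and Lagrangian Saddle Points

**Definition 4.1.** A *dual* of (MP) consists of a σ-compact topological space $D$ and a continuous map $h:D\to R^q$ satisfying weak duality: no point of $f(S)$ dominates a point of $h(D)$. The dual *attains* the values in $h(D)\cap f(S)$. It is *exact* if it attains all of $E$.

By weak duality, the attained values are efficient. They form a σ-compact set.

The space $D$ may be any subset of a Euclidean space given by continuous equations, continuous non-strict inequalities and finitely many continuous strict inequalities. It may be a countable union of such sets, as in a hierarchy of relaxations. It may also be a weak\* closed subset of a dual Banach space, with $h$ weak\* continuous.

We use two models. The first is of Mond–Weir type:
$$\text{(MW)}\qquad\begin{aligned}\max\quad&f(w)\\ \text{such that}\quad&0\in\sum_{i\in Q}\lambda_i\partial f_i(w)+\sum_{j\in J^<}\mu_j\partial g_j(w)+N(X^=,w),\\ &w\in X^=,\quad\lambda_i>0,\quad\mu_j\ge0,\quad\mu_jg_j(w)\ge0.\end{aligned}$$

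For the second, fix $J_1\subset J$ and put $X_2=\{x\in X\mid g_j(x)\le0,\ j\notin J_1\}$. A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Consider the incomplete Lagrangian
$$L_\omega(x;y,\rho)=\sum_{i\in Q}(f_i(x)-y_i)+\rho\,\omega\big(v_{J_1}(x,y)\big),$$
which is a nonlinear Lagrangian in the sense of [17], and the program
$$(\mathrm{LD}_\omega)\qquad\max\ y\quad\text{such that}\quad\rho\ge0,\quad L_\omega(x;y,\rho)\ge0\ \text{ for all }x\in X_2.$$
If $x^*\in S$ and $y=f(x^*)$, then $L_\omega(x^*;y,\cdot)=0$. So $(y,\rho)$ is feasible exactly when $(x^*,\rho)$ is a saddle point of $L_\omega(\cdot\,;y,\cdot)$ on $X_2\times[0,\infty)$.

**Theorem 4.2.** (Weak duality and generic strong duality) *Both* (MW) *and* $(\mathrm{LD}_\omega)$ *are duals of* (MP). *The open dense set $E_0$ is attained by* (MW), *and also by* $(\mathrm{LD}_\omega)$ *with $J_1=J^<$ and $\omega(t)=t$.*

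**Proof.** The subdifferentials are locally bounded, and they and the normal cone have closed graphs. So the feasible set of (MW) is the intersection of a closed set with the open set $\{\lambda>0\}$. The feasible set of $(\mathrm{LD}_\omega)$ is closed.

Suppose that $x\in S$ and that $f(x)$ dominates $f(w)$, with $(w,\lambda,\mu)$ feasible for (MW). Take the inner product of the inclusion with $x-w$. By Lemma 2.2(b) and the definition of the normal cone, every term is nonpositive. By pseudoconvexity, at least one objective term is negative. This is impossible.

If $x\in S$ and $f(x)$ dominates $y$, then $L_\omega(x;y,\rho)<0$. So $(\mathrm{LD}_\omega)$ also satisfies weak duality. Attainment follows from Theorem 3.4. ∎

The models $(\mathrm{LD}_\omega)$ are as strong as any dual.

**Theorem 4.3.** *For every σ-compact set $K\subset E$ and every $J_1\subset J$, there is a modulus $\omega$ such that $(\mathrm{LD}_\omega)$ attains $K$. Consequently,* (MP) *has an exact dual if and only if $E$ is σ-compact.*

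**Proof.** We may assume that $K=\bigcup_{r\ge1}K_r$, with each $K_r$ compact and nonempty. Put
$$\Gamma_r(\delta)=\max\Big\{\sum_i(y_i-f_i(x))\ \Big|\ y\in K_r,\ x\in X_2,\ v_{J_1}(x,y)\le\delta\Big\}.$$
This function is nonnegative, nondecreasing and bounded. If $x\in X_2$ and $v_{J_1}(x,y)=0$, then $x\in S$ and $f(x)\le y$, so $f(x)=y$. Hence $\Gamma_r(0)=0$, and compactness gives $\Gamma_r(\delta)\to0$ as $\delta\downarrow0$.

Define
$$\rho_r=2^r(1+\sup\Gamma_r),\qquad\Gamma=\sum_r\Gamma_r/\rho_r,\qquad\omega(\delta)=\int_1^2\Gamma(t\delta)\,dt.$$
Then $\omega$ is a modulus, and $\Gamma_r\le\rho_r\Gamma\le\rho_r\omega$. So $(y,\rho_r)$ is feasible for $(\mathrm{LD}_\omega)$ whenever $y\in K_r$. ∎

Let $Z$ be the set of points of $E$ that have no σ-compact neighbourhood in $E$.

**Theorem 4.4.** *The set $Z$ is closed and nowhere dense in $E$. Some $(\mathrm{LD}_\omega)$ attains all of $E\setminus Z$. Every dual attains only a meagre subset of the Baire space $Z$. In particular, an exact dual exists if and only if $Z$ is empty.*

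**Proof.** Clearly $Z$ is closed in $E$. It is disjoint from $E_0$ by Theorem 3.3, so it is nowhere dense. It is a Baire space by Lemma 2.4(a). By Lindelöf's theorem $E\setminus Z$ is σ-compact, so Theorem 4.3 applies to it.

It remains to show that a compact set $K\subset E$ meets $Z$ in a set nowhere dense in $Z$. Otherwise there is an open set $V\subset E$ with $\emptyset\ne V\cap Z\subset K$. Then $V=(V\setminus Z)\cup(V\cap K)$. Both parts are open subsets of σ-compact metric spaces, so $V$ is σ-compact. This contradicts $V\cap Z\ne\emptyset$. ∎

## 5. Convex Programs With No Exact Dual

The first lemma is a smooth variant of the irregular boundary behaviour of convex functions on nonpolyhedral domains; compare [8].

**Lemma 5.1.** *Let $s:[0,1]\to[0,1]$ be upper semicontinuous. There is a $C^\infty$ function $\kappa\ge0$ on $R^2$ such that $u^2+\kappa(u,t)$ is convex and, for $(u,t)\in[0,1]^2$,*
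$$\kappa(u,t)=0\iff t\le s(u).$$

**Proof.** Choose a $C^\infty$ convex function $\psi$ on $R$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and satisfies $0\le\psi'\le1$. Enumerate, for $r\ge1$, the rational triples $(a_r,c_r,\eta_r)\in[0,1]^2\times(0,1]$ satisfying
$$\eta_r(s(u)-c_r)\le(u-a_r)^2\qquad\text{for all }u\in[0,1].\tag{5.1}$$
With $\Psi(u,t)=\psi(t-u^2)$, put
$$\kappa(u,t)=\sum_r2^{-r}\,\Psi\big(u-a_r,\ \eta_r(t-c_r)\big).\tag{5.2}$$
The series and all its derivatives converge locally uniformly.

Before multiplication by $2^{-r}$, each term has a Hessian of the form
$$\psi''\,\zeta\zeta^T-2\psi'\,e_1e_1^T\succeq-2e_1e_1^T.$$
The weights sum to at most $1$, so $u^2+\kappa$ is convex.

By (5.1), $\kappa(u,t)=0$ when $t\le s(u)$. Now let $s(u_0)<t_0\le1$, and choose a rational $c$ with $s(u_0)<c<t_0$. By upper semicontinuity, there is $\delta\in(0,1)$ such that $s(u)<c$ whenever $|u-u_0|<2\delta$. Choose a rational $\eta\in(0,\delta^2)$.

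For every rational $a\in[0,1]$ with $|a-u_0|<\delta$, the triple $(a,c,\eta)$ satisfies (5.1). Indeed, the left side is negative if $|u-u_0|<2\delta$, and otherwise it is at most $\eta<(u-a)^2$. For $a$ close enough to $u_0$, we have $\eta(t_0-c)>(u_0-a)^2$. The corresponding term of (5.2) is then positive at $(u_0,t_0)$. ∎

An efficient frontier always has Hausdorff dimension at most $q-1$. Indeed, the difference of two of its points has entries of both signs, so the frontier is a Lipschitz graph over a subset of $(1,\dots,1)^\perp$.

**Theorem 5.2.** *For every $q\ge3$ there are $C^\infty$ convex functions $f_1,\dots,f_q$ on $R^{q-1}$ with the following property. For every dual of the program*
$$\min\ f(x)\quad\text{such that}\quad x\in[0,1]^{q-1},$$
*the efficient values that are not attained form a set of Hausdorff dimension $q-1$.*

**Proof.** *Step 1: the function $s$.* Consider the sequences $\xi\in\{0,1\}^{\mathbb N}$ with $\xi_{(3l)^2}=0$ for all $l\ge1$. None of them is eventually $1$. Hence $\xi\mapsto\sum_j\xi_j2^{-j}$ is a homeomorphism from the set of these sequences onto a compact set $\Lambda\subset[0,1]$.

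For $u\in\Lambda$ with digits $\xi$, put
$$\alpha_l(u)=\xi_{(3l-2)^2},\qquad\beta_l(u)=\xi_{(3l-1)^2},\qquad\varphi(u)=\sum_{l\ge1}\beta_l(u)2^{-l-1}.$$
The maps $\alpha:\Lambda\to\{0,1\}^{\mathbb N}$ and $\varphi:\Lambda\to[0,\frac12]$ are continuous, and $\alpha$ is onto.

Let $\nu(u)=\sup\big(\{0\}\cup\{l\mid\alpha_l(u)=1\}\big)$. With the convention $2^{-\infty}=0$, define
$$s(u)=\varphi(u)+2^{-\nu(u)-1}\quad(u\in\Lambda),\qquad s(u)=0\quad(u\in[0,1]\setminus\Lambda).$$
Each set $\{\nu\le k\}$ is closed, so $s:[0,1]\to[0,1]$ is upper semicontinuous.

Let $\mathcal N$ be the set of sequences with infinitely many ones. By Lemma 2.4(b), $\mathcal N$ is not σ-compact. For $u\in\Lambda$,
$$s(u)=\varphi(u)\iff\alpha(u)\in\mathcal N.\tag{5.3}$$

*Step 2: the program.* Take $\kappa$ from Lemma 5.1. Put $d=q-2$, and write $x=(u,t)$ with $u\in R^d$. Let $p_1=0$ and $p_{i+1}=d\,e_i$ for $1\le i\le d$. The convex hull of these $q-1$ points contains $[0,1]^d$. Define
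$$f_i(u,t)=|u-p_i|^2+\kappa(u_1,t)\quad(i<q),\qquad f_q(u,t)=-t.$$
These functions are smooth and convex.

Let $(u,t)$ be a point of the cube with $t\le s(u_1)$, and write $u=\sum_i\theta_ip_i$ as a convex combination. For any $(u',t')$ in the cube,
$$\sum_{i<q}\theta_i\big(f_i(u',t')-f_i(u,t)\big)=|u'-u|^2+\kappa(u'_1,t').$$
Consequently,
$$f_i(u',t')\le f_i(u,t)\ \text{ for all }i<q\iff u'=u\ \text{ and }\ t'\le s(u_1).\tag{5.4}$$
So such a point $(u,t)$ is efficient if and only if $t=s(u_1)$.

*Step 3: a family that the dual misses.* Consider the compact set
$$P=\{(u,\varphi(u_1))\mid u\in[0,1]^d,\ u_1\in\Lambda\}.$$
By (5.3) and (5.4), a point of $P$ is efficient exactly when $\alpha(u_1)\in\mathcal N$.

Let $(D,h)$ be any dual. The set $P'=\{x\in P\mid f(x)\in h(D)\}$ is σ-compact and consists of efficient points. Its image under $x\mapsto\alpha(u_1)$ is a σ-compact subset of $\mathcal N$, so it omits some $\alpha^*\in\mathcal N$. Every point of
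$$P^*=\{(u,t)\in P\mid\alpha(u_1)=\alpha^*\}$$
is therefore efficient, and its value is not attained.

*Step 4: the dimension.* Define a probability measure on $P^*$ by making the following choices independently:

- the digits $\xi_j$ with $j$ not a square, and all the digits $\beta_l$, are fair coin tosses;
- the coordinates $u_2,\dots,u_d$ are uniform on $[0,1]$.

Take a cube of side $2^{-k}$. Within it there are at most three possibilities for $(\xi_1,\dots,\xi_k)$, and at most three for $(\beta_1,\dots,\beta_{k-1})$. At least $k-\sqrt k$ of the first $k$ positions are not squares, and the digits there are independent of the $\beta_l$. So the cube has measure at most
$$9\cdot2^{-(k-\sqrt k)}\cdot2^{-(k-1)}\cdot2^{-k(d-1)}=18\cdot2^{-k(q-1)+\sqrt k}.$$
The mass distribution principle [6] gives $\dim_HP^*\ge q-1$.

Finally, $x$ is an affine function of $f(x)$, because
$$f_{i+1}-f_1=d^2-2d\,u_i\quad(1\le i\le d),\qquad f_q=-t.$$
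Hence $\dim_Hf(P^*)\ge q-1$. ∎

In this example the constraints are affine and satisfy Slater's condition. The obstruction comes entirely from the objectives.

The case $q=3$ also rules out a dual of Ramana's kind for general smooth convex programming. With the above $f_1$ and $f_2$, let
$$V(b)=\inf\{-t\mid(u,t)\in[0,1]^2,\ f_1(u,t)\le b_1,\ f_2(u,t)\le b_2\}\qquad(b\in R^2).$$

**Corollary 5.3.** *There is no σ-compact space $D$ with continuous maps $B:D\to R^2$ and $h:D\to R$ satisfying both of the following conditions.*

(a) *$h(w)\le V(B(w))$ for all $w\in D$.*

(b) *Whenever $V(b)$ is finite, some $w\in D$ has $B(w)=b$ and $h(w)=V(b)$.*

**Proof.** Put $b_u=(u^2,(1-u)^2)$. By (5.4), $V(b_u)=-s(u)$. If $D$ existed, the set
$$\{u\in\Lambda\mid(b_u,-\varphi(u))\in(B,h)(D)\}$$
would be σ-compact. By (a), (b) and (5.3), this set is $\alpha^{-1}(\mathcal N)$. Its image $\mathcal N$ would then be σ-compact, a contradiction. ∎

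We now identify the thresholds. Let $1=M_0\le M_1\le\cdots$ be a log-convex sequence. The *Denjoy–Carleman class* $C_M$ consists of the smooth functions that satisfy, on each compact subset of their domain, a bound
$$|\partial^\gamma h|\le A^{|\gamma|+1}\,|\gamma|!\,M_{|\gamma|}\qquad\text{for all multi-indices }\gamma.$$
It contains the analytic functions, and it is closed under products and composition. It is *quasianalytic* if $\sum_kM_k/((k+1)M_{k+1})=\infty$. Otherwise it contains a nonzero compactly supported function on $R$. See [20] for these facts.

We also use the theorem of Rolin, Speissegger and Wilkie [16]: if $C_M$ is quasianalytic, then the real field expanded by the restrictions of $C_M$ functions to compact boxes is o-minimal.

**Theorem 5.4.** (a) *If $q\le2$ or $n=1$, then $E$ is compact, so* (MP) *has an exact dual.*

(b) *Suppose that $C_M$ is quasianalytic, that $X$ is a polytope, and that each $f_i$ and $g_j$ is a finite maximum of functions of class $C_M$ near $X$. Then* (MP) *has an exact dual.*

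(c) *If $C_M$ is not quasianalytic, the functions in Theorem 5.2 can be chosen in $C_M$.*

**Proof.** (a) The case $q=1$ is trivial. The case $q=2$ is essentially due to Schaible [18], and we include the argument. Let $y$ lie in the closure of $E$. Then $y\in f(S)$, and $Q$ blocks $y$. Suppose that $y'\in f(S)$ dominates $y$, say with $y'_1<y_1$.

By Lemma 3.2, $Q$ is not a minimal block of $y$. The set $\{1\}$ does not block $y$, so $\{2\}$ does. Thus $y'_2=y_2=\min_Sf_2$. But then $y'$ dominates every point of $f(S)$ near $y$, a contradiction.

Now let $n=1$. By Lemma 2.2(a), $f_i$ is minimised over $S$ on an interval $[a_i,b_i]$. It is strictly decreasing to the left of this interval and strictly increasing to the right. If $\max a_i\le\min b_i$, then $E$ is a single point. Otherwise the efficient solutions form the interval $[\min b_i,\max a_i]$.

(b) The set $E$ is definable in an o-minimal structure. It is therefore a finite union of cells, each of which is locally closed. So $E$ is σ-compact, and Theorem 4.3 applies.

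(c) Choose a compactly supported $\chi\in C_M$ with $\min\operatorname{supp}\chi=0$ and $\int\chi^2=1$. In Lemma 5.1, take the function $\psi$ that vanishes on $(-\infty,0]$ and satisfies $\psi''=\chi^2$. Then $\Psi\in C_M$.

On any compact set, the derivatives of all the functions $\Psi(u-a_r,\eta_r(t-c_r))$ are bounded by those of $\Psi$ on one fixed compact set, because $a_r,c_r,\eta_r\in[0,1]$. Hence $\kappa\in C_M$. ∎

## 6. The Role of Pseudoconvexity and of the Ordering Cone

Definition 4.1 makes sense for any continuous objective and any closed pointed convex ordering cone. The next two examples show that the generic strong duality of Theorem 4.2 does not extend to quasiconvex objectives or to arbitrary ordering cones. In each, *every* dual misses a residual subset of the frontier.

**Example 6.1.** (Quasiconvex objectives) Let $\Lambda_0\subset[0,1]$ be a Cantor set containing $0$ and $1$, each of whose nonempty relatively open subsets has positive measure. On $[0,1]$ put
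$$f_1(x)=x,\qquad f_2(x)=-\operatorname{meas}(\Lambda_0\cap[0,x]).$$
Both functions are Lipschitz and monotone, hence quasiconvex.

The efficient solutions are the points of $\Lambda_0$ other than the right endpoints of its bounded gaps. They form a dense $G_\delta$ set with empty interior in $\Lambda_0$. Since $f$ is a homeomorphism onto its image, Lemma 2.4(b) applies.

**Example 6.2.** (The second-order cone) Let $K$ be a planar convex body whose corners are dense in its boundary. The closed discs contained in $K$, described by centre and radius $(c,r)$ with $r\ge0$, form a compact convex subset of $R^3$. Maximise $(c,r)$ in the order of the cone $\{|c|\le r\}$. This order is inclusion of discs.

The efficient frontier consists of the maximal discs, and it is homeomorphic to the set $\Sigma$ of their centres. Such sets are studied in [7], and their possible density is a known phenomenon; compare [22]. We check the hypotheses of Lemma 2.4(b).

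By Lemma 2.4(a), $\Sigma$ is a $G_\delta$ set. It has empty interior, because a point strictly between an interior point and one of its nearest boundary points is not the centre of a maximal disc.

An interior point with two nearest boundary points belongs to $\Sigma$. So if an open disc $W\subset\operatorname{int}K$ missed $\Sigma$, the nearest point map would be single-valued, and hence continuous, on $W$. It would not be constant, since the points with a given nearest boundary point lie on one line. Its image would therefore contain an arc of the boundary, and so a corner. But an inscribed disc of positive radius cannot pass through a corner. Thus $\Sigma$ is dense in $K$.

## 7. Conclusion

For locally Lipschitz pseudoconvex programs on compact convex sets, ordinary duals give strong duality on an open dense part of the efficient frontier, with no constraint qualification. A suitable nonlinear Lagrangian extends this to everything outside the nowhere dense set $Z$. From three objectives on, $Z$ can have full Hausdorff dimension even for smooth convex data, and no dual with σ-compact feasible set and continuous objective attains more than a meagre part of it. A duality theory that is exact for all such programs must therefore give up σ-compactness or continuity, for example by using cones of constancy, sequences of multipliers, or the modulus itself as a dual variable.
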